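# A Near-Log-Squared Additive Approximation Algorithm for the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $V^*$ be the optimum of the multiple knapsack problem with $m$ knapsacks and $n$ items, let $v_{\max}$ be the largest utility of an item that fits in some knapsack, and let $u=V^*/v_{\max}$. Put $\psi(u)=(\log(u+4)\log\log(u+4))^2$. We construct a deterministic polynomial-time algorithm that finds a placement of utility at least
$$\max\{V^*/2,\ V^*-O(\psi(u))\,v_{\max}\}.$$
The sizes and utilities are arbitrary positive rationals. A second algorithm uses $(m+n)(\varepsilon^{-1}\log(m+n))^{O(1)}$ arithmetic operations and finds a placement of utility at least $\max\{V^*/2,\ (1-\varepsilon)V^*-O(\psi(1/\varepsilon))v_{\max}\}$. The additive bound of the first algorithm also holds relative to the configuration linear program, whose additive gap we show can be $\Omega(\log u)\,v_{\max}$.

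Keywords: *multiple knapsack problem, approximation ratio, additive error, configuration linear program, partial coloring*

## INTRODUCTION

In the multiple knapsack problem (MKP), a set $A$ of $m$ knapsacks and a set $B$ of $n$ indivisible items are given. One has to choose items and distribute them among the knapsacks so that their total utility is as large as possible.

Khutoretskii, Bredikhin, and Zamyatin [1] proved that the better of two lexicographic packings is 0.5-approximate and can be found in time $O(mn)$ after sorting. Another algorithm with these characteristics is given in [2, p. 299]. The proof in [1] shows that the first packing falls short of the optimum by at most the utility of one item per knapsack, so its additive error is at most $mv_{\max}$. The rounding of [3] has the same error.

MKP has a polynomial time approximation scheme, but no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$ [4]. Jansen's scheme [5] runs in time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}+\mathrm{poly}(n)$, and the Exponential Time Hypothesis excludes time $2^{o(1/\varepsilon)}\mathrm{poly}(n)$ [6]. For an error of polylogarithmically many items, the time bound of [5] is exponential in $u/\mathrm{polylog}\,u$.

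For bin packing, $O(\log^2\mathrm{Opt})$ extra bins suffice in polynomial time [7], and this was improved to $O(\log\mathrm{Opt})$ in [8, 9]. A bin, however, may hold arbitrarily many items, so these results do not bound the error in units of $v_{\max}$. Additive schemes for load balancing [10] permit every machine to be overloaded. It is proved in [11] that no constant number of extra bins can be guaranteed unless $\mathrm{P}=\mathrm{NP}$. Under the same assumption, the error $O(1)\,v_{\max}$ is therefore unattainable for MKP. In [12], the configuration linear program for bin packing is shown to have gaps of order $\sqrt{\log n/\log\log n}$.

Our aim is to reduce the error $mv_{\max}$ to $O(\psi(u))v_{\max}$ in polynomial time (Theorem 3). The ratio 0.5 then becomes $\max\{0.5,\ 1-O(\psi(u)/u)\}$, which tends to 1 as $u\to\infty$, uniformly in $m$ and $n$. None of the works above gives a polylogarithmic error in these units. Theorem 4 is a version with near-linear running time for fixed $\varepsilon$, and Proposition 1 gives a logarithmic lower bound for the relaxation we use. Our constants are large, and for small $u$ the approximation schemes remain more accurate.

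We use linear grouping [13], repeated passage to basic solutions [7], utility classes [4], and the approximate solution of configuration programs [14]. The idea of gluing items into containers comes from [8, 9]. Lemma 3 is a variant of the partial coloring method [15] in the deterministic form of [16], and Lemma 1 uses the selection rule of [1, Section 4.4]. The new ingredients are the alternative of Lemmas 4 and 5 and the doubling of containers in Lemma 6.

## 1. FORMALIZATION OF THE PROBLEM

Knapsack $a$ has size $Q(a)$. Item $b$ has size $q(b)$ and utility $v(b)$. All these numbers are positive rationals, and we remove the items that fit nowhere. The problem is
$$V(x)=\sum_{a,b}v(b)x(a,b)\to\max,$$
$$\sum_b q(b)x(a,b)\le Q(a),\qquad \sum_a x(a,b)\le1,\qquad x(a,b)\in\{0,1\}.$$

A *fractional placement* gives each knapsack a probability distribution on the sets of items that fit in it, so that the total probability $y(b)$ of each item is at most 1. Its value is $\sum_b v(b)y(b)$. The largest value $V_{LP}\ge V^*$ is the optimum of the configuration linear program.

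By [14], applied with a fully polynomial scheme for one knapsack, a fractional placement of value at least $(1-\delta)V_{LP}$ can be found in time polynomial in the input length and $1/\delta$.

We write $\log$ for the binary logarithm. In Sections 2–4, $N$ is an integer larger than a suitable constant, and $\ell=\lceil\log N\rceil$.

## 2. PLANS

### 2.1. Slots and Profiles

A *slot* is a place for one item and is specified by a positive size. The *profile* $F(t)$, $t>0$, of a finite weighted collection of slots is the total weight of the slots of size at least $t$. The *volume* of the collection is $\int_0^\infty F(t)\,dt$. A multiset is a collection with unit weights, and both $\lfloor F\rfloor$ and $\lceil F\rceil$ are profiles of multisets. An operation has *error* $\Delta$ if it lowers the profile by at most $\Delta$ at every $t$.

A *plan* gives each knapsack $a$ a finite probability distribution on *options*. An option is a multiset of slots of volume at most $Q(a)$. Its probability serves as the weight of everything it contains, and this defines the profile of the plan. A knapsack with only one option is *settled*. A plan is *integral* if all knapsacks are settled.

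For $y\in[0,1]^B$, let $F_y$ be the profile of the sizes $q(b)$ with weights $y(b)$.

**Lemma 1.** *Let an integral plan have profile $G\ge F_y$. Go through its slots in nondecreasing order of size, and give each the most useful unplaced item that fits, if there is one. The resulting placement has utility at least $\sum_b v(b)y(b)$.*

**Proof.** Fix $\theta>0$ and call an item good if its utility is at least $\theta$. Let $z$ be the size of the last slot that receives no good item, with $z=0$ if there is no such slot. All good items of size at most $z$ were placed before that slot, and every slot larger than $z$ receives a further good item. Since $G\ge F_y$, the number of good items placed is at least their total weight in $y$. Integration over $\theta$ completes the proof. □

### 2.2. Reweighting

An option may be split into copies that share its probability. In particular, a sorted weighted list of slots can be cut at any prescribed weight. When several parts of an option are modified at random, we drive all the choices by one uniform variable, so that there are polynomially many outcomes. Options will temporarily contain auxiliary objects that also occupy volume.

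A *statistic* assigns a number to each option. Its *total* is the sum of its expectations over the knapsacks.

**Lemma 2.** (i) *For $g>0$, a collection of total weight $w$ can be reduced to at most $w/g$ distinct sizes, with error $g$, by shrinking and deleting slots.*

(ii) *Given $d$ statistics, the options can be reweighted in polynomial time so that all totals are preserved and the unsettled knapsacks have at most $2d$ options altogether.*

**Proof.** (i) Round sizes down to the points $\max\{t\mid F(t)\ge ig\}$, $1\le i\le w/g$, and delete the slots below all these points.

(ii) Take a basic solution of the system with one equation per knapsack and one per statistic. If $f$ knapsacks are unsettled, they have between $2f$ and $f+d$ options. Hence $f\le d$. □

**Lemma 3.** *Let there be $N^{O(1)}$ options, $d\ge1$ "exact" statistics, and $N^{O(1)}$ nonnegative "soft" statistics. Suppose the $g$th soft statistic has total at most $n_g$ and is at most $n_g/M$ on every option, where $M\ge\ell^5$. Then the options can be reweighted in polynomial time so that at most $2d$ knapsacks are unsettled, the exact totals are preserved, and the $g$th soft total changes by $O(\ell^2n_g/\sqrt M)$.*

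**Proof.** Suppose the unsettled knapsacks have $k>4d$ options, with probabilities $x_c$. We seek new probabilities $x_c(1+z_c)$ with $z\in[-1,1]^k$. There are at most $k/2$ knapsack equations and $d$ exact totals, so $z$ ranges over a subspace of dimension at least $k/4$. While the $g$th soft total is at most $2n_g$, its change equals $n_g\sqrt{2/M}\,\langle w_g,z\rangle$ for a vector $w_g$ with $\|w_g\|\le1$. Put
$$\Phi(z)=\sum_g\cosh\langle w_g,z\rangle,\qquad \Psi(z)=\frac k{16}\ln\Phi(z)-\|z\|^2 .$$

Start at $z=0$ and freeze each coordinate when it reaches $\pm1$. While fewer than $k/8$ coordinates are frozen, the orthogonal projector $\Pi$ onto the permitted directions has rank at least $k/8$. Its columns satisfy $\sum_i\|\Pi e_i\|^2\ge k/8$ and $\sum_i\langle w_g,\Pi e_i\rangle^2\le1$. Hence some nonzero column $\xi$ satisfies
$$\sum_g\cosh\langle w_g,z\rangle\,\langle w_g,\xi\rangle^2\le 8\Phi(z)\|\xi\|^2/k .$$

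Choose the sign of $\xi$ so that the derivative of $\Psi$ along $\xi$ is nonpositive. Move along $\xi$ by a length between $1/2$ and 1, stopping earlier if a coordinate reaches $\pm1$. For $|t|\le1$ we have $\cosh(y+t)\le\cosh y+t\sinh y+t^2\cosh y$. So a step of length $\lambda$ lowers $\Psi$ by at least $\lambda^2/2$.

As $\Psi\ge-k$ and $\Psi(0)=O(k\ell)$, the walk ends after $O(k\ell)$ steps. At its end $\ln\Phi(z)\le\ln\Phi(0)+16$, whence $|\langle w_g,z\rangle|=O(\ell)$. Replacing $z$ by $-z$ if necessary, we remove at least $k/16$ options.

After $O(\ell)$ such phases, at most $4d$ options remain in unsettled knapsacks. The soft totals have changed as claimed, and in particular they stay below $2n_g$.

Inverse-polynomial accuracy suffices for the hyperbolic functions. To keep the numbers short, after each phase we pass to a vertex of the polytope defined by the current support, the exact totals, and the current soft tolerances rounded up. □

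## 3. SLOTS OF COMPARABLE SIZE

In this section all slots have sizes in $(1,2]$. A *piece* is a part of an option. A *family* is a collection of pieces of total weight $\sigma\le N$, each with at least $\beta$ and fewer than $2\beta$ slots, where $\beta\le N^{O(1)}$ is a power of two. Let $F$ be its profile, and put $h=2\log(2\beta)$.

Fix $d>0$. A *scale* is a number $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\min\{\sigma,d\}\ge1$. It divides $(1,2]$ into $1/\rho$ *cells* of the form $(z-\rho,z]$. The *spread* of the family at this scale is
$$D(\rho)=\int_1^2\min\{w^-(t),w^+(t)\}\,dt .$$
Here $w^-(t)$ is the weight of the slots in the cell of $t$ that are smaller than $t$, and $w^+(t)$ is the weight of the other slots of that cell.

The family is *dispersed* if $D(\rho)\ge120\ell\sigma\rho$ for every scale $\rho$. This includes the case in which there are no scales.

### 3.1. Dispersed Families

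**Lemma 4.** *Replace each piece of a dispersed family by an empty* compartment *of the same volume. Reweight the options in any way that preserves the total weight and the total volume of the compartments. Then the compartments can be filled with slots whose profile is at least $F-O(1+\sigma/d)$. In settled knapsacks the filling is not random.*

**Proof.** Let $X$ be the multiset with profile $\lfloor F\rfloor$. We first set aside $S=\lfloor\sigma\rfloor$ disjoint *kits* in $X$. Each kit has volume at most $\beta$. For every scale $\rho$, it contains separate pairs whose differences are less than $\rho$ and sum to at least $2\rho$. If there are no scales, the kits are empty.

Otherwise $\sigma\ge1$, and $\beta\ge120\ell$ because $D(\rho)\le\beta\sigma\rho$. Deal the sorted members of $X$ cyclically into $r=24\ell$ parts, and use a different part for each of the at most $\ell+1$ scales. In any interval, a part has at least $1/r$ times the weight of the family, minus 2. Its spread is therefore at least $5\sigma\rho-2\ge3\sigma\rho$.

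In each cell, pair the $i$th smallest member of the part with the $i$th largest. The differences sum to the spread of the part. Deal the pairs to the kits cyclically in nonincreasing order of difference, omitting the last round if it is incomplete. Each kit receives total difference at least $3\sigma\rho/S-\rho\ge2\rho$, in at most $3\beta/r$ pairs. Over all scales, its volume is at most $12(\ell+1)\beta/r\le\beta$.

Next, round the weights of the compartments in unsettled knapsacks down to multiples of $1/K$, leaving them empty with the remaining probability. A polynomially large $K$ loses volume at most 1. Let $\sigma'$ and $C$ be the remaining total weight and volume. If the volume of $X$ is below $C$, add slots of size 2 until it is not. The volume of $X$ is now between $C$ and $C+2$.

Fill the compartments of settled knapsacks first. Then split all remaining compartments, members of $X$, and kits into copies of weight $1/K$, and continue. Reserve $\max\{0,\lfloor\sigma'\rfloor-1\}$ kits for the first compartments of that total weight. The unplaced members of $X$ outside the reserved kits are called free.

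While a kit is still reserved, the weight of the reserved kits is at least one less than the weight of the unfilled compartments. Each compartment has volume at least $\beta$. Hence the free members always have enough volume to fill the current compartment.

Put in the smaller member of every pair of the current kit, and add free members until the gap is less than 2. Then go through the scales in decreasing order. At scale $\rho$ the gap is less than $2\rho$. Exchange smaller members of pairs of this scale for their partners until the gap is less than $\rho$. Unused members of the kit become free.

A compartment with a kit ends with a gap of at most $2/\min\{\sigma,d\}$. The others have total weight less than 2 and gaps less than 2. So the unplaced members have volume, and hence weight, $O(1+\sigma/d)$. □

### 3.2. Families That Are Not Dispersed

**Lemma 5.** *Let the family not be dispersed, and let $L\ge h$ be an integer. The pieces can be modified at random, never increasing their volumes, so that the following hold.*

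(i) *There are* loose *slots of total weight $O(\ell\sigma)$. The other slots form $O(dL)$* types*, each of a single size, and the types are partitioned into $O(d)$* windows*.*

(ii) *The profile is at least $F-O(\ell h\sigma/(dL))$. This remains true if the weight of each type is changed by at most $1/L$ of itself while the weight of each window is preserved.*

**Proof.** Take a scale with $D(\rho)<120\ell\sigma\rho$. There are at most $d$ cells.

*Zones.* Sort the slots of each nonempty cell in increasing order. Cut the list at the fractions $2^{-i}$ and $1-2^{-i}$ of its weight, for $1\le i\le h/2$. This gives zones $Z_1,\dots,Z_h$. Let $|Z_i|$ be the weight of $Z_i$ and $z_i$ its largest size. Adjacent zones differ in weight by a factor of at most 2. The first and last zones of all cells have total weight at most $2\sigma$.

To *raise* a slot of $Z_i$ with $i\le h-2$ means to give it size $z_{i+1}$. Raising leaves the slots of the last two zones unchanged.

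Suppose all slots are raised. A threshold $t\in(z_{i-1},z_i]$, where $z_0$ is the lower end of the cell, is crossed only by slots of $Z_{i-1}\cup Z_i$, and only if $i<h$. Their weight is at most $w^-(t)$ and at most $6|Z_{i+1}|\le6w^+(t)$. So the total increase in volume is at most $6D(\rho)$.

Split each piece greedily into *blocks* such that raising a whole block adds volume at most $\rho$. The blocks have total weight $\sigma'\le\sigma+12D(\rho)/\rho=O(\ell\sigma)$.

*Modification.* Put $j=\sigma'/(dL)$. Give a slot of $Z_i$ the number $\omega=1/|Z_i|$ if $i\le h-2$, and $\omega=0$ otherwise. For a block $c$, let $\omega(c)$ be the sum of these numbers, and put
$$\theta(c)=\min\{1,j\omega(c)\}.$$

With probability $\theta(c)$, raise all slots of $c$ and then *lower* one of them, chosen with probability proportional to $\omega$. A lowered slot of the cell $(z-\rho,z]$ receives size $z-2\rho$, or is deleted if $z-2\rho\le1$. Lowering frees volume at least $\rho$, so no block grows.

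Each zone supplies lowered slots of weight at most $j$, and each threshold is affected by at most two cells. Thus lowering has error $2hj=O(\ell h\sigma/(dL))$.

For $2\le i\le h-1$, let $g_i>0$ be the weight raised from $Z_{i-1}$. Raising increases the profile by at least $g_i$ on $(z_{i-1},z_i]$. Put $\varphi_i=|Z_{i-1}|/g_i\ge1$, and let $x_c$ be the weight of block $c$. By the Cauchy–Schwarz inequality, $\varphi_i$ is at most the weighted average of $1/\theta$ over $Z_{i-1}$. Summing over all cells, we get
$$\sum\varphi_i\le\sum_{c:\ \omega(c)>0}x_c\frac{\omega(c)}{\theta(c)}\le\sum_c x_c\omega(c)+\frac{\sigma'}{j}\le hd+dL\le2dL. \tag{1}$$

*Types.* Count the slots raised from $Z_{i-1}$ as belonging to zone $i$. The lowered slots and the slots remaining in zones 1 and $h$ are declared loose. Their weight is at most $\sigma'+2\sigma$.

Zone $i$, $2\le i\le h-1$, now has weight at most $3|Z_i|\le6\varphi_ig_i$, and its sizes lie in $[z_{i-1},z_i]$. Cut its sorted list into at most $13\varphi_i$ types of weight at most $g_i/2$, and round each type down to its least size. This lowers the profile only on $(z_{i-1},z_i]$, and by at most $g_i/2$. By (1), there are $O(dL)$ types.

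*Windows.* Call zone $i$ *easy* if $\varphi_i\le L/16$. Each maximal run of consecutive easy zones of a cell is one window. Every other zone is cut into $O(\varphi_i/L)$ windows of at most $L$ consecutive types. By (1), there are $O(d)$ windows.

Consider a change of weights as in (ii), and a threshold $t\in(z_{i-1},z_i]$. Only a window with types on both sides of $t$ affects the profile at $t$. Its effect is at most $1/L$ times the weight of its lighter side.

If zone $i$ is not easy, the effect is at most $g_i/2$. If it is easy, the side toward the nearer end of the sorted list of the cell has weight at most $4|Z_i|\le8\varphi_ig_i$, and again the effect is at most $g_i/2$. No other threshold divides a window. So the gain $g_i$ covers both the rounding and the change of weights. □

**Corollary 1.** *For any family and any $d>0$, the pieces can be modified so that $O(1+d)$ statistics have the following property. After any reweighting that preserves their totals, the modified pieces can be turned into slots with overall error $O(1+\ell h\sigma/d)$. No volume increases, and settled knapsacks remain settled.*

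**Proof.** Use the parameter $d/h$ in place of $d$. If the family is dispersed, apply Lemma 4. Otherwise apply Lemma 5 with $L=h$, and reduce the loose slots to at most $d$ sizes by Lemma 2(i). The statistics count the slots of each type and of each loose size. □

### 3.3. Containers

Let $P$ be a power of two. An *entry of magnitude* $T$ is a part of an option consisting of $P$ copies of one multiset of volume in $(T-2,T]$.

**Lemma 6.** *Let options of weight $1/P$ contain $\sigma P$ disjoint entries of magnitude $T\ge32$, where $\sigma$ is an integer. Let $g\ge1$ be an integer. Each entry can be replaced, without increase in volume, by at most $8P$ slots and one* placeholder*, with at most $1+\sigma/g$ kinds of placeholders in all. After any reweighting that preserves the weight of each kind, the placeholders can be filled with slots, not randomly in settled knapsacks. The overall error is at most $4\log P+2g$.*

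**Proof.** Regard the multiset of each entry as a *container*. Each container is then used with total weight exactly 1.

A *shift by $g$* is the following operation. List the containers in nonincreasing order of volume, and divide the positions into consecutive groups of $g$, the last possibly smaller. From each of the first $g$ containers (from all, if there are fewer), delete at most two slots so that its volume falls into $(T-4,T-2]$. Move these containers to the end of the list. Every container now in a group is no larger than any container previously in that group. The error is at most $2g$.

Perform a shift by 2, and unite the two new containers of each group. An entry that held $2t$ copies of an old container of this group takes $t$ copies of the union. Its volume does not increase, and the union is used with total weight 1.

The union has volume in $(2T-8,2T]$. Release at most 8 of its slots, which become ordinary slots of the entries that use it, so that its volume falls into $(2T-10,2T-8]$. We are back in the initial situation, with $T$ replaced by $2T-8$ and with half as many containers and half as many copies per entry.

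After $\log P$ repetitions there are $\sigma$ containers, and each entry holds one copy of one of them. Each entry has received at most $8P$ released slots.

Now perform a shift by $g$. Each group defines a kind of placeholder, whose volume is that of the largest new container of the group. Every entry takes a placeholder of the group of its old container. The weight of a kind equals the number of containers in its group.

After reweighting, give distinct containers of the group to the placeholders in settled knapsacks. Give each other placeholder a uniformly random one of the remaining containers of its group. Every container is again used with weight 1. □

## 4. ROUNDING A PLAN

### 4.1. Algorithm HALVE

The algorithm settles half of the knapsacks. Its first step reduces the slots to few types. The third step moves numerous equal slots into containers, which makes Lemma 3 applicable to what is left of them. The remaining slots are so few that Corollary 1 suffices.

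Let $C_0$ be a large constant, and let $C_1$ be a constant large in terms of $C_0$. Put $L=\ell^2$, and let $P$ be the least power of two not less than $\ell^5$.

**Input:** a plan for $s$ knapsacks, $C_1\ell^2\le s\le N$, whose options have volume at most $N$ and whose slots have sizes in $(4^{-\ell},1]$.

**Output:** a plan with the same bounds on volumes and sizes.

*Class* $k$, $0\le k<2\ell$, consists of the slots with sizes in $(2^{-k-1},2^{-k}]$. Each class is scaled to $(1,2]$ and treated separately, with
$$p=C_0(k+1)^2,\qquad d=s/p .$$
The reweightings in Steps 2 and 5 are common to all classes.

**Step 1.** The slots of the class in one option form a piece. Divide the pieces into $O(\ell)$ families according to $\beta$. To a family of weight $\sigma$, apply Lemma 4 or Lemma 5 with parameter $\sigma/p$. Apply Lemma 2(i) with $g=1$ to the loose slots.

**Step 2.** Apply Lemma 2(ii), preserving the weight of each type and of each loose size, and the two totals of each dispersed family. Split every option into *regular* copies of weight $1/P$ and at most one *irregular* copy of smaller weight.

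**Step 3.** Call a type $g$ *heavy* if its weight $n_g$ is at least $P^3$. In each regular option, repeat the following at most $r=3\log P$ times.

Let $\alpha$ be the vector that counts the slots of heavy types not yet in entries. If the multiset $\lfloor\alpha/P\rfloor$ has volume below 32, stop. Otherwise let $T$ be the largest power of two not exceeding this volume. Choose a multiset of volume in $(T-2,T]$ lying between $\lfloor\alpha/(2P)\rfloor$ and $\lfloor\alpha/P\rfloor$, and form an entry from $P$ copies of it.

The slots of heavy types that remain in regular options are called *soft*. For each magnitude, dissolve fewer than $P$ entries so that the number of entries is divisible by $P$; the dissolved slots are not soft. Apply Lemma 6 with $g=\lceil rp\rceil$ to each magnitude.

**Step 4.** In each option, the slots of the class that are neither soft nor inside containers form a new piece. Divide these pieces into families and apply Corollary 1. A family of weight $\sigma$ receives the parameter $d\sigma/s$ if $\beta<P^5$. Otherwise it receives $d\sigma/\sigma^*$, where $\sigma^*$ is the total weight of the families with $\beta\ge P^5$.

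**Step 5.** Apply Lemma 3. The soft statistics count the soft slots of each heavy type. The exact statistics are:

- the number of soft slots in each window;
- the number of placeholders of each kind;
- the two statistics of each dispersed family of Step 1;
- the statistics of Step 4.

Finally, fill all compartments and placeholders.

**Lemma 7.** *Algorithm HALVE runs in time polynomial in $N$ and the input length, and leaves at most $s/2$ knapsacks unsettled. The decrease of the profile is bounded by the profile of a collection of slots of size at most 1 and of volume*
$$O(\ell\log^2\ell+\ell^4/s).$$

**Proof.** We estimate the errors within one class.

In Step 1 we have $h=O(\ell)$, so $h\le L$. Each family has error $O(p)$, which gives $O(p\ell)$ in all. There are $O(d)$ windows and $O(d\ell^2)$ types, and the loose slots have weight $O(s\ell)$.

Over all classes, Step 2 thus uses $O(s\ell^2)$ statistics and leaves $O(s\ell^2)$ options before splitting. So the irregular options have total weight $O(s\ell^2/P)$.

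In Step 3, the required multiset exists because $\lfloor\alpha/(2P)\rfloor$ has at most half the volume of $\lfloor\alpha/P\rfloor$. A regular option starts with at most $Pn_g$ slots of type $g$. Each repetition changes a count $t$ to at most $t/2+P$, and an early stop leaves all counts below $32P$. Hence an option has at most
$$n_g/P^2+32P\le33n_g/P^2 \tag{2}$$
soft slots of type $g$.

There are $O(\ell)$ magnitudes, and the entries have total weight at most $rs$. So there are $O(d+\ell)$ kinds of placeholders, and Lemma 6 contributes error $O(p\ell\log\ell)$.

Consider Step 4. The options with a dissolved entry have weight $O(\ell)$. In the other regular options, the new pieces consist of slots of types that are not heavy, loose slots, and released slots. These have total weight
$$O(d\ell^2P^3+s\ell+srP)=O(sP^4).$$
Therefore $\sigma^*=O(s/P+s\ell^2/P+\ell)=O(s/\ell^2+\ell)$.

The $O(\ell)$ families with $\beta\ge P^5$ contribute error $O(\ell+\ell^3\sigma^*/d)=O(p\ell+p\ell^4/s)$. There are $O(\log\ell)$ other families, each with $h=O(\log\ell)$, and they contribute $O(p\ell\log^2\ell)$.

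Step 5 has $O(d+\ell)$ exact statistics per class, and hence $O(s/C_0+\ell^2)$ in all. By the choice of constants this is at most $s/4$, so at most $s/2$ knapsacks stay unsettled.

By (2), Lemma 3 applies with $M=P^2/33$. The weight of the soft slots of type $g$ changes by $O(\ell^2n_g/P)$, which is at most $n_g/L$. The total change in each window is zero. These changes are permitted by Lemma 5(ii), and all other changes of the profile are among the errors already counted.

The error in class $k$ is thus $O((k+1)^2(\ell\log^2\ell+\ell^4/s))$, and it occurs only at thresholds $t\le2^{-k}$. Multiplying by $2^{-k}$ and summing over $k$ gives the stated volume. After Step 2 the number of options is $N^{O(1)}$, and each construction takes polynomial time. □

### 4.2. The Rounding Theorem

**Theorem 1.** *Let a plan with profile $F$ have at most $N$ knapsacks and at most $N$ slots in each option. In time polynomial in $N$ and the input length, one can find an integral plan whose profile $G$ satisfies*
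$$F-O(\ell^2\log^2\ell)\le G\le F .$$

**Proof.** Let $W=O(\ell^2\log^2\ell)$ be an integer upper bound for the volume of the multiset $E$ constructed below, and put $J=3W+1$. If the slots have total weight below $J$, take the empty plan.

Otherwise let $\tau$ be the largest size with $F(\tau)\ge J$. Shrink all larger slots to $\tau$, and take $\tau$ as the unit of size. The profile changes only for $t>1$, where $F(t)<J$.

Delete the slots of size at most $4^{-\ell}$. They have volume at most 1, and we record them in a collection called the *debt*.

While at least $C_1\ell^2$ knapsacks are unsettled, apply HALVE to them and add the collection of Lemma 7 to the debt. After each call, round the probabilities down to multiples of $1/K$, giving the remainder to the empty option, and add the lost slots to the debt. With $K=N^{O(1)}$ this loses volume at most 1 and keeps the numbers short. There are $O(\ell)$ calls, and $s$ at least halves in each. So the debt has volume $O(\ell^2\log^2\ell)$.

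Add the profile of the debt to that of the $O(\ell^2)$ unsettled knapsacks, and round the sum up. This gives a multiset whose volume exceeds the total size of these knapsacks by at most $O(\ell^2\log^2\ell)$.

Empty these knapsacks and insert members of the multiset as long as any fits. Either all members are inserted, or each of these knapsacks has free space less than 1. So the multiset $E$ of remaining members has volume at most $W$.

The plan is now integral. Its profile $G$ and the profile $F_E$ of $E$ satisfy $G+F_E\ge F$ on $(0,1]$. In particular, $G(1)\ge J-W=2W+1$. Next-fit packing puts $E$ into $2W+1$ slots of size 1. Replacing these slots by the members of $E$ gives $G\ge F-J$ everywhere.

Finally, shrink or delete slots in sorted order to obtain the profile $\min\{G,\lfloor F\rfloor\}$. □

## 5. COMBINED ALGORITHMS

### 5.1. From a Fractional Placement to a Placement

We now replace the dependence on the numbers of knapsacks and items by a dependence on the optimum.

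**Theorem 2.** *Let all utilities be at most 1, and let $U\ge\max\{2,V_{LP}\}$ be an integer. From a fractional placement of value $\Lambda$, one can construct a placement of utility $\Lambda-O(\psi(U))$ in time polynomial in $U$ and the input length.*

**Proof.** An item has *color* $i\ge0$ if its utility lies in $(2^{-i-1},2^{-i}]$. Replacing the items by slots of the same sizes and colors turns the fractional placement into a plan. Both the total weight of color $i$ and its number of slots in any one option are at most $2^{i+1}U$.

We maintain a set of *open* knapsacks, initially all of them, and a multiset of colored slots called the *stock*, initially empty. Closed knapsacks are settled. For the analysis we also maintain a vector $y$, initially that of the fractional placement. Two conditions are kept:

(a) in each color, $F_y$ is at most the combined profile of the plan and the stock;

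(b) the volume of the stock is at most the expected free space in the open knapsacks.

After an error $\Delta$ in color $i$, condition (a) is restored by removing weight at most $\Delta$ of the largest items of that color from $y$. This costs utility at most $2^{-i}\Delta$.

To *close* a settled knapsack, move slots from the stock into it until the stock is empty or a slot fails to fit. Discard that slot. Condition (b) is preserved.

Let $e_0$ be the least positive integer with $2(3e_0+1)U\le2^{e_0}$. Let $e_1$ be the least integer $e\ge e_0$ with $4^{e+1}\ge m$. For $e=e_1,e_1-1,\dots,e_0$, perform the following stage, which starts with at most $4^{e+1}$ open knapsacks.

1. Remove each color $i>3e$ from the open knapsacks. If its profile there was $F$, add the multiset with profile $\lfloor F\rfloor$ to the stock. The cost is at most $2^{-3e}$ in all.
2. Apply Lemma 2(i) with $g=2^{i-e}$ to each color $i\le3e$ in the open knapsacks. The cost is at most $(3e+1)2^{-e}$. At most $(3e+1)2^{e+1}U\le4^e$ combinations of color and size remain.
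3. Apply Lemma 2(ii), preserving the weight of each combination, and close the knapsacks that are settled. At most $4^e$ stay open. The discarded slots cost at most $4^{e+1}2^{-3e-1}=2^{1-e}$.

The costs of all stages sum to $O(1)$. Each stage multiplies the common denominator of the probabilities by a determinant of polynomial length, so the time is polynomial.

Now merge the colors $0,\dots,3e_0$ into one color with utilities at most 1. Apply Theorem 1 to the open knapsacks with $N=O(2^{3e_0}U)=U^{O(1)}$. This costs $O(\psi(U))$, and it preserves (b) because $G\le F$.

Close all the knapsacks, at a further cost of at most 1. By (b), the stock is empty. Summing (a) over the colors and applying Lemma 1 completes the proof. □

### 5.2. The Main Result

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, for every instance of MKP, finds a placement $x$ with $V(x)\ge V^*/2$ and*
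$$V(x)\ge V_{LP}-O(\psi(u))\,v_{\max}\ge V^*-O(\psi(u))\,v_{\max},\qquad u=V^*/v_{\max}.$$

**Proof.** Scale the utilities so that $v_{\max}=1$; then $1\le V^*\le V_{LP}\le n$. Taking $\delta=1/n$, find a fractional placement of value $\Lambda\ge V_{LP}-1$. Theorem 2 with $U=\lceil\Lambda\rceil+2$ gives utility $V_{LP}-O(\psi(V_{LP}))$.

This utility is at most $V^*$, and $V^*\ge1$. Hence $V_{LP}=O(V^*)$ and $\psi(V_{LP})=O(\psi(u))$.

Output the better of this placement and that of Algorithm maxGI, which is 0.5-approximate [1, Corollary 5]. □

Taking unit utilities gives the following.

**Corollary 2.** *If $n$ items can be packed into given bins of arbitrary sizes, then all but $O(\psi(n))$ of them can be packed into these bins in polynomial time.*

### 5.3. Near-Linear Running Time

**Theorem 4.** *For $0<\varepsilon\le1/2$, a placement $x$ with*
$$V(x)\ge\max\{V^*/2,\ (1-\varepsilon)V^*-O(\psi(1/\varepsilon))\,v_{\max}\}$$
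*can be found deterministically in $(m+n)(\varepsilon^{-1}\log(m+n))^{O(1)}$ arithmetic operations.*

**Proof.** It suffices to obtain the factor $1-O(\varepsilon)$ when $1/\varepsilon$ is a large integer. Discard the items of utility below $\varepsilon v_{\max}/n$. Round the other utilities down to the values $v_{\max}(1+\varepsilon)^{-i}$.

Sort the items of each rounded utility by increasing size. Put $k_0=0$, $k_1=1$, and $k_{\nu+1}=\lceil(1+\varepsilon)k_\nu\rceil$. The items with ranks in $(k_{\nu-1},k_\nu]$ form group $\nu$, and all of them receive the largest size in the group.

Suppose an optimal placement uses the first $j$ items of this utility, with $k_\mu\le j<k_{\mu+1}$. Each rounded group $\nu<\mu$ fits in the places of ranks $k_\nu,\dots,k_{\nu+1}-1$, and one item of group $\mu$ fits in the place of rank $k_\mu$. This keeps $k_{\mu-1}+1\ge j/(1+\varepsilon)^2$ items. So the rounded instance has optimum $(1-O(\varepsilon))V^*$ and only $d=O(\varepsilon^{-2}\log^2(n/\varepsilon))$ groups.

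Let group $t$ have $n_t$ items of utility $v_t$. Let $\mathcal Z\subset\mathbb Z^d$ consist of the sums of $m$ count vectors, one admissible for each knapsack. The configuration program maximizes $\sum_t v_tz_t$ over $z\in\operatorname{conv}\mathcal Z$ with $z_t\le n_t$. Its dual is
$$\zeta+\sum_t n_t\pi_t\to\min,\qquad \pi\ge0,\qquad \zeta\ge\sum_t(v_t-\pi_t)z_t\quad(z\in\mathcal Z).$$

The last sum can be maximized within the factor $1-\varepsilon$ by approximately solving $m$ bounded knapsack problems with $d$ groups. If the vector found does not violate its constraint, then $(\pi,\zeta/(1-\varepsilon))$ is admissible.

As in [7, 14], the ellipsoid method with this oracle, combined with binary search, yields a fractional placement of value $\Lambda$ within the factor $1-2\varepsilon$ of the optimum. The dual has $d+1$ variables. So the number of oracle calls, and the number of options per knapsack, is polynomial in $d$ and $\log(m+n)$.

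Apply Theorem 2 with $\max\{v_{\max},\varepsilon^2\Lambda\}$ as the unit of utility. Then $U=O(\varepsilon^{-2})$, and the loss is $O(\psi(1/\varepsilon))v_{\max}+O(\varepsilon)\Lambda$.

It remains to count the operations. In the $O(\log(m+1))$ stages we store options as count vectors, and there are at most $d$ statistics. We carry out Lemma 2(ii) by adding the knapsacks one at a time, so that each linear system involves at most $d+1$ knapsacks. Theorem 1 is invoked with $N=\varepsilon^{-O(1)}$. The stock and the final plan have at most $n$ slots, and Lemma 1 is implemented with a heap.

Finally, each packing in Algorithm maxGI repeatedly takes the first unplaced item that fits in the current knapsack. With a binary tree storing minimum sizes, this takes $O((m+n)\log(m+n))$ operations. □

### 5.4. A Lower Bound for the Relaxation

**Proposition 1.** *For every $f\ge1$, there is an instance with unit utilities and $m=2f$ such that $V^*\le3\cdot64^f$ and $V_{LP}-V^*\ge f/2$.*

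**Proof.** Put $k_i=64^i$ and $\delta_i=64^{-f}8^{-i}$. For $i=1,\dots,f$, take two knapsacks of size $k_i(1-\delta_i)$ and $3k_i/2$ items of size $1-\delta_i$. Add $2\sum_ik_i$ items of size 1.

Let each knapsack of the $i$th pair take, with probability $3/4$, a uniformly random set of $k_i$ items of size $1-\delta_i$. Otherwise let it take $k_i-1$ unit items of its own, which fit because $k_i\delta_i\le1$. This is a fractional placement of value $\sum_i(2k_i-1/2)$.

No knapsack of the $i$th pair holds $k_i+1$ items. If both held $k_i$ items, the sizes of these $2k_i$ items would fall short of 1 by at least $2k_i\delta_i$ in total. But the total shortfall of any $2k_i$ items is at most
$$\frac32\sum_{j\le i}k_j\delta_j+2k_i\delta_{i+1}<\Bigl(\frac{12}7+\frac14\Bigr)k_i\delta_i<2k_i\delta_i .$$
Hence $V^*\le\sum_i(2k_i-1)$, which gives both claims. □

## CONCLUSION

The multiple knapsack problem admits a deterministic polynomial-time algorithm with additive error $O(\log^2u\,(\log\log u)^2)\,v_{\max}$ as $u=V^*/v_{\max}\to\infty$, and this algorithm retains the ratio 0.5 on all instances. With an additional relative error $\varepsilon$, the running time becomes near-linear in $m+n$, and the additive term, in units of $v_{\max}$, depends only on $\varepsilon$.

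In these units, the worst additive gap of the configuration linear program lies between $\Omega(\log u)$ and $\log^{2+o(1)}u$. We have not determined its exact order.
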